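# The Communication Cost of Detecting Correlated Gaussian Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties each hold a database of $n$ users with $d$ Gaussian features. They must decide whether the databases are independent or have correlation $\rho$ under an unknown row permutation. K and Nazer gave a test that needs only the column sums. We determine how far it can be improved by exchanging $b$ bits, in the critical regime where $n,d\to\infty$ and $d\rho^2\to c\in(0,\infty)$. For every budget $b=o(nd)$, the minimax risk over interactive protocols is $2Q(s_b/2)+o(1)$, where $Q$ is the Gaussian tail function and
$$s_b^2=\sum_{k\ge1}\frac{c^k}{k!}\Big(1-4^{-b/\binom{d+k-1}{k}}\Big).$$
One-way protocols attain this risk. In particular, no protocol with $o(d\min\{d,n\})$ bits asymptotically beats the column-sum test. Below $nd$, each further power of $d$ in the budget buys exactly one more Taylor term of $e^c-1$. If the columns are centered beforehand, the budget at which detection becomes better than guessing rises from order $d$ to order $d\min\{d,n\}$.

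## 1 Introduction

Suppose that two organizations each hold an anonymized table of user features and want to know whether the tables describe the same people. The rows carry no identifiers and are stored in unrelated orders. One organization could ship its whole table, but it would rather send a short summary. How much accuracy does this give up?

K and Nazer [1] formulated the underlying *database correlation detection* problem for $n$ users with $d$ Gaussian features. Their test thresholds the sum of all $n^2$ inner products between the two tables, and its risk vanishes when $d\rho^2\to\infty$. This scaling is now known to be optimal as $d\to\infty$ [4, 5]. Their statistic has a further property: it is the inner product of the two vectors of column sums. It can therefore be computed from a summary of $d$ numbers, whatever the value of $n$. The tests known to improve on it compare all pairs of rows [7] or use longer summaries [5].

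This paper shows that the extra communication is unavoidable and gives its exact cost. We work in the regime $n,d\to\infty$, $d\rho^2\to c\in(0,\infty)$, where the optimal risk is bounded away from $0$ and $1$. For budgets $b=o(nd)$, the optimal risk is a staircase with steps at $d,d^2,d^3,\dots$ bits. The test of [1] is optimal, including the constant, on the whole first plateau. If $n$ is at most polynomial in $d$, then matching the best centralized test takes $\Omega(nd)$ bits, which is the order of the whole database. We do not determine the risk in general when $b$ is of the same order as $nd$.

The main difficulty is the converse. If the permutation were known, $\omega(d)$ bits would drive the risk to zero. A lower bound for larger budgets must therefore use the unknown permutation, while allowing messages that are arbitrary functions of the data. We show that the likelihood ratio is governed by a sequence of inner products between empirical Hermite moments. An optimal transport argument then shows that the higher-degree inner products are asymptotically independent of any short transcript. This argument applies even when the number of moments far exceeds the number $nd$ of entries from which they are computed.

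### 1.1 Related Work

Recovery of the permutation was studied in [2, 3]. For detection, Elimelech and Huleihel [4] removed the factor $\sqrt n$ from the converse of [1]. Jiao, Wu and Xu [5], building on Bai and Hsing [6], found the sharp condition for vanishing risk. We use their second-moment formula, and our Hermite statistics are instances of their spectral statistics. Tamir [7] showed that a test based on counting highly correlated pairs of rows improves on [1] for some parameters. None of these works limits communication.

Testing independence under communication constraints goes back to Ahlswede and Csiszár [8]. The closest lower bound that we know of is due to Hadar, Liu, Polyanskiy and Shayevitz [9]; see also [10]. It concerns aligned samples, and in our regime it is vacuous once $b=\omega(d)$. The degree-one case of our decoupling lemma is a form of the Gap-Hamming lower bound of Chakrabarti and Regev [11].

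Several of our tools adapt known ideas. Lemma 3 is a variant of Talagrand's transport inequality [12] for polynomial images of a Gaussian vector. Its proof combines the interpolation method of Otto and Villani [13] with the Maurey–Pisier rotation [14]. Lemma 4 is the Hermite version of a Stein kernel estimate of Mikulincer [15]. The shape of each step is obtained from an energy increment argument, as in [17], and from stochastic localization [18, 19]. The latter was applied to inner products of log-concave vectors in [20].

### 1.2 Outline

Section 2 defines the model and the protocols, and Section 3 states the results. Sections 4 and 5 prove achievability and the converse. The appendix proves two lemmas used in the converse.

## 2 Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The quadratic Wasserstein distance is $W_2$, and $Q(x)=\mathbb P\{\mathcal N(0,1)>x\}$. Budgets are measured in bits, while divergences and mutual informations are in nats. A constant $C_k$ depends only on $k$ and may change from line to line.

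### 2.1 Probabilistic Database Model

Alice holds $X^n=(X_1,\dots,X_n)$ and Bob holds $Y^n=(Y_1,\dots,Y_n)$, with rows in $\mathbb R^d$. Under the null law $\mathbb P_0$, all $2n$ rows are independent $\mathcal N(0,I_d)$ vectors. Under $\mathbb P_{1|\sigma}$, where $\sigma\in S_n$, the pairs $(X_i,Y_{\sigma_i})$ are independent and jointly Gaussian, with standard marginals and cross-covariance $\rho I_d$. The coefficient $\rho$ is known. Since Bob can negate his data, we take $\rho>0$.

Let $\mathbb P_1$ be the average of $\mathbb P_{1|\sigma}$ over $\sigma$, and let $L=d\mathbb P_1/d\mathbb P_0$. Throughout the paper,
$$n\to\infty,\qquad d\to\infty,\qquad d\rho^2\to c\in(0,\infty).\tag{1}$$
No relation between $n$ and $d$ is assumed.

### 2.2 Detection with Limited Communication

In a *$b$-bit protocol*, the parties exchange at most $b$ bits over any number of rounds. They may use private and public randomness and unlimited computation. The transcript and the public randomness determine the next speaker and the final decision $\phi\in\{0,1\}$. A protocol is *one-way* if Alice sends a single message and Bob replies with the decision. As in [1], the risk is
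$$R(\phi)=\mathbb P_0\{\phi=1\}+\max_{\sigma}\mathbb P_{1|\sigma}\{\phi=0\}.$$
Let $R_b^*$ be its infimum over $b$-bit protocols.

In the *centered* problem, Alice sees only the rows $X_i-\bar X$ and Bob sees only the rows $Y_j-\bar Y$, where $\bar X$ and $\bar Y$ are the sample means.

## 3 Main Results

Let $D_k=\binom{d+k-1}{k}\sim d^k/k!$, and define
$$s_b^2=\sum_{k\ge1}\frac{c^k}{k!}\big(1-4^{-b/D_k}\big),\qquad s_\infty^2=\sum_{k\ge1}\frac{c^k}{k!}=e^c-1.\tag{2}$$

**Theorem 1 (Achievability).** Assume (1). For every sequence of budgets $b$, there are one-way $b$-bit protocols with risk at most $2Q(s_b/2)+o(1)$. If $b=\omega(nd)$, there are such protocols with risk at most $2Q(s_\infty/2)+o(1)$.

**Theorem 2 (Converse).** Assume (1). If $b=o(nd)$, then
$$R_b^*\ge 2Q(s_b/2)-o(1).$$
With no limit on communication, every test has risk at least $2Q(s_\infty/2)-o(1)$.

Evaluating (2) between consecutive powers of $d$ gives the plateaus.

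**Corollary 1 (Staircase).** Assume (1) and fix $K\ge1$. If $b=\omega(d^K)$ and $b=o(\min\{d^{K+1},nd\})$, then
$$R_b^*\to2Q\left(\frac12\sqrt{c+\frac{c^2}{2!}+\dots+\frac{c^K}{K!}}\right).$$

By Lemma 1 below, the test of [1] with threshold $\rho nd/2$ has limiting risk $2Q(\sqrt c/2)$. This is the case $K=1$, so no protocol with $o(d\min\{d,n\})$ bits improves on that test in the limit. The next result shows that, within this budget, nothing can be detected once the column sums are removed.

**Theorem 3 (Centered Databases).** Theorems 1 and 2 hold for the centered problem with the $k=1$ terms deleted from both sums in (2). In particular, under (1), its minimax risk tends to $1$ if $b=o(d\min\{d,n\})$ and stays bounded away from $1$ if $b=\omega(d\min\{d,n\})$.

For comparison, the inequality of [9] bounds the divergence between the transcript laws under $\mathbb P_{1|\sigma}$ and $\mathbb P_0$ by $\rho^2b\ln2$. It gives $R_b^*\to1$ for $b=o(d)$. No bound that reveals $\sigma$ can go beyond order $d$: if $\sigma$ is known, comparing the signs of $\omega(d)$ matched entries gives vanishing risk.

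The table lists the value of $c$ at which the limiting risk equals $0.1$. Plateau $K$ is present when $d^K=o(nd)$.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | Unlimited |
|---|---|---|---|---|---|
| Original databases | 10.82 | 3.76 | 2.86 | 2.60 | 2.47 |
| Centered databases | none | 4.65 | 3.23 | 2.86 | 2.67 |

**Remark 1.** Suppose that $n\le d^{O(1)}$. If $b=o(nd)$, then $b=o(D_k)$ for some fixed $k$, so $s_b$ stays bounded away from $s_\infty$. Attaining the centralized risk thus requires $\Omega(nd)$ bits, and $\omega(nd)$ bits suffice.

**Remark 2.** A streaming algorithm with $w$ bits of memory that makes $p$ passes over $X^n$ followed by $Y^n$ yields a protocol with $O(pw)$ bits. Under (1), it cannot beat the limiting risk of the test of [1] if $pw=o(d\min\{d,n\})$.

In the proofs, we pass to subsequences along which $b/D_k\to\beta_k\in[0,\infty]$ for all $k$. Since $D_{k+1}/D_k\to\infty$, at most one $\beta_k$ is finite and positive. Write
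$$\theta_k=\sqrt{c^k/k!},\qquad r_k=\sqrt{1-4^{-\beta_k}},\qquad s^2=\sum_{k\ge1}\theta_k^2r_k^2=\lim s_b^2.$$

## 4 Achievability

Let $H_k(x)=(h_\alpha(x))_{|\alpha|=k}\in\mathbb R^{D_k}$ list the orthonormal Hermite polynomials of degree $k$ on $\mathbb R^d$. Define
$$A_k=\frac1{\sqrt n}\sum_iH_k(X_i),\qquad B_k=\frac1{\sqrt n}\sum_jH_k(Y_j),\qquad U_k=\frac{\langle A_k,B_k\rangle}{\sqrt{D_k}}.$$
For $k\ge1$, the vectors $A_k$ and $B_k$ have mean zero and identity covariance. The statistic of [1] is $n\sqrt d\,U_1$.

We use three standard facts [21].

- If $x,y$ are standard and jointly Gaussian with cross-covariance $rI$, then $\mathbb EH_k(x)H_k(y)^{\mathsf T}=r^kI$.
- An element $f$ of the Wiener chaos of order $k$ satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. In particular, $\mathbb E\|H_k(x)\|^4\le9^kD_k^2$.
- Unit-variance elements of chaoses of fixed distinct orders, whose fourth moments tend to $3$, converge jointly to independent standard normals (the Nualart–Peccati and Peccati–Tudor theorems).

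**Lemma 1.** For fixed $m$, the vector $(U_1,\dots,U_m)$ converges in law to $\mathcal N(0,I_m)$ under $\mathbb P_0$ and to $\mathcal N((\theta_1,\dots,\theta_m),I_m)$ under $\mathbb P_{1|\sigma}$. Also, $\|A_k\|^2/D_k$ and $\|B_k\|^2/D_k$ tend to $1$ in probability.

*Proof.* Fix $k$, and write $D=D_k$ and $\kappa(x,y)=\langle H_k(x),H_k(y)\rangle$, so that $U_k=(n\sqrt D)^{-1}\sum_{i,j}\kappa(X_i,Y_j)$. For independent standard arguments, $\mathbb E\kappa^2=D$ and $\mathbb E\kappa^4\le81^kD^2$.

Under $\mathbb P_0$, the variable $U_k$ has unit variance and lies in the chaos of order $2k$. In the expansion of its fourth moment, a term vanishes if some row appears exactly once. There are $O(n^3)$ remaining terms in which all four $X$-indices or all four $Y$-indices agree, and each is at most $81^kD^2$ in absolute value. In every other term, both sets of indices form two pairs. Such a term equals $D^2$ if the two pairings coincide and $D$ otherwise. Hence $\mathbb E_0U_k^4=3+O(1/D+1/n)$, which proves the null limit.

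Under the alternative, we may take $\sigma$ to be the identity and write $Y_j=\rho X_j+\sqrt{1-\rho^2}Z_j$. Then $\mathbb EU_k=\rho^k\sqrt D\to\theta_k$. For $i\ne j$, the term $\kappa(X_i,Y_j)$ has conditional mean zero given either $(X_i,Y_i)$ or $(X_j,Y_j)$. Therefore
$$\operatorname{Var}U_k=\Big(1-\frac1n\Big)(1+\rho^{2k})+\frac{\operatorname{Var}\kappa(X_1,Y_1)}{nD}.$$
The likelihood ratio of one pair has null second moment $(1-\rho^2)^{-d}$. By Cauchy–Schwarz, $\mathbb E\kappa(X_1,Y_1)^2\le(1-\rho^2)^{-d/2}9^kD=O(D)$. Thus $\operatorname{Var}U_k\to1$.

Let $U_k^\circ$ be the same statistic computed from $(X^n,Z^n)$. As a polynomial in $Z_j$, the vector $H_k(Y_j)$ equals $(1-\rho^2)^{k/2}H_k(Z_j)$ plus terms of lower degree. Hence $\mathbb EU_kU_k^\circ=(1-\rho^2)^{k/2}\to1$, and $U_k-\theta_k-U_k^\circ\to0$ in $L^2$. The alternative limit now follows from the null limit.

Finally, $\|A_k\|^2=n^{-1}\sum_{i,j}\kappa(X_i,X_j)$ has mean $D$. The same variance calculation bounds its variance by $2D+9^kD^2/n$. ∎

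We also need a bound on $L$. By [5, Theorem 1 and Remark 1], $\mathbb E_0L^2$ is the coefficient of $z^n$ in $(1-z)^{-1}\prod_{k\ge1}(1-z\rho^{2k})^{-D_k}$. It is thus a partial sum of the nonnegative coefficients of the product, and
$$\ln\mathbb E_0L^2\le-\sum_{k\ge1}D_k\ln(1-\rho^{2k})\le\frac{(1-\rho^2)^{-d}-1}{1-\rho^2}\to s_\infty^2.\tag{3}$$
By Cauchy–Schwarz, events with vanishing probability under $\mathbb P_0$ also have vanishing probability under $\mathbb P_1$.

*Proof of Theorem 1.* The error probabilities of the protocols below do not depend on $\sigma$. If $s=0$, the first claim is trivial, so assume $s>0$.

Fix $m$, and consider the degrees $k\le m$ with $\beta_k>0$. Choose integers $b_k$ with $\sum b_k\le b-1$ and $b_k/D_k\to\beta_k$. If all these $\beta_k$ are infinite, split the budget evenly. Otherwise, give $\lfloor b/\sqrt d\rfloor$ bits to each degree but the last, and give the remainder to the last.

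For each such $k$, publicly draw $2^{b_k}$ independent uniform unit vectors in $\mathbb R^{D_k}$. Alice names the vector $\hat A_k$ that has the largest inner product with $A_k$. For $0<r<1$, a uniform unit vector has cosine at least $r$ with a given direction with probability $(1-r^2)^{D_k/2+o(D_k)}$. The cosine $\hat r_k$ between $\hat A_k$ and $A_k$ therefore tends to $r_k$ in probability. Given the data and $\hat r_k$, rotational symmetry gives
$$\hat A_k=\hat r_k\frac{A_k}{\|A_k\|}+\sqrt{1-\hat r_k^2}\;w_k,$$
where $w_k$ is a uniform unit vector orthogonal to $A_k$.

By Lemma 1, the component of $B_k$ orthogonal to $A_k$ has squared norm $(1+o_P(1))D_k$ under either hypothesis. Given the data, the variables $\langle w_k,B_k\rangle$ are thus asymptotically independent standard normals. It follows that the $\langle\hat A_k,B_k\rangle$ converge to independent unit-variance normals, with means $0$ under the null and $r_k\theta_k$ under the alternative.

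Bob computes $\sum_k\theta_kr_k\langle\hat A_k,B_k\rangle$. Its two limit laws are $\mathcal N(0,v)$ and $\mathcal N(v,v)$, where $v=\sum_{k\le m}\theta_k^2r_k^2$. The threshold $v/2$ gives limiting risk $2Q(\sqrt v/2)$. Letting $m$ grow slowly proves the first claim.

If $b=\omega(nd)$, Alice instead quantizes each entry into one of $2^q$ equiprobable intervals, with $q\to\infty$. Bob redraws each entry from the normal law conditioned on its interval, and computes vectors $A_k'$ from the result. For an entry $x$ and its redrawn version $x'$, martingale convergence gives $\mathbb Eh_l(x)h_l(x')\to1$ for each $l$. Each $h_\alpha$ of degree $k$ has at most $k$ nonconstant factors, so $\mathbb E\|A_k-A_k'\|^2=o(D_k)$. Bob therefore knows each $U_k$ up to $o_P(1)$ under $\mathbb P_0$, and also under $\mathbb P_1$ by (3). He applies the preceding test with all $r_k=1$. ∎

## 5 Converse

The risk of a test is at least its Bayes risk $\mathbb E_0[\phi+(1-\phi)L]$, and we may fix the public randomness without increasing the latter. Unless stated otherwise, all probabilities in this section are under $\mathbb P_0$.

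The transcript $\Pi$ then takes at most $2^b$ values and satisfies
$$\mathbb P\{\Pi=\tau\mid x,y\}=f_\tau(x)g_\tau(y),\qquad0\le f_\tau,g_\tau\le1,\tag{4}$$
where $x$ and $y$ are the two inputs. We call any such variable a *$b$-bit transcript*. By (4), independent inputs remain independent given $\Pi$.

Along a further subsequence, $(\phi,U_1,U_2,\dots)$ converges in law to some $(\bar\phi,\bar U_1,\bar U_2,\dots)$. By Lemma 1, the $\bar U_k$ are independent standard normals.

**Lemma 2.** The Bayes risk converges to $\mathbb E[\bar\phi+(1-\bar\phi)\bar L]$, where $\bar L=\exp\big(\sum_k\theta_k\bar U_k-s_\infty^2/2\big)$.

*Proof.* Adjoin $L$ to the tuple, and let $\tilde L$ be its limit along any subsequence on which the enlarged tuple converges. By (3), $L$ is uniformly integrable and $\mathbb E\tilde L^2\le e^{s_\infty^2}=\mathbb E\bar L^2$. For a bounded continuous function $g$ of finitely many coordinates, Lemma 1 gives
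$$\mathbb E[\tilde Lg(\bar U)]=\lim\mathbb E_1g(U)=\mathbb E[\bar Lg(\bar U)].$$
Thus $\mathbb E[\tilde L\mid\bar U]=\bar L$. The second-moment bound forces $\tilde L=\bar L$, and uniform integrability completes the proof. ∎

It remains to show that a Gaussian part of $\sum_k\theta_k\bar U_k$, of variance $s_\infty^2-s^2$, is independent of the decision.

### 5.1 Decoupling

We first show that conditioning on a short transcript moves the law of a polynomial map only slightly. The bound needs no Lipschitz constant, because it involves the Jacobian only at a standard Gaussian point.

**Lemma 3 (Transport).** Let $X$ be a standard Gaussian vector, let $\Pi$ be a random variable with at most $2^b$ values, and let $F$ be a polynomial map with Jacobian $J$. Then
$$\mathbb E\,W_2^2\big(\operatorname{Law}(F(X)\mid\Pi),\operatorname{Law}(F(X))\big)\le3\sqrt{b\;\mathbb E\|J(X)^{\mathsf T}J(X)\|^2}.$$

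*Proof.* Let $Z$ be standard Gaussian and independent of $(X,\Pi)$. For $0\le t\le\pi/2$, set
$$X_t=X\cos t+Z\sin t,\qquad V_t=-X\sin t+Z\cos t,\qquad v_t=\mathbb E[V_t\mid X_t,\Pi].$$
The vectors $X_t$ and $V_t$ are independent and standard Gaussian. By Jensen's inequality, the matrix $M_t=\mathbb E[v_tv_t^{\mathsf T}\mid X_t]$ satisfies $0\preceq M_t\preceq I$. A law with mean $v$ has divergence at least $\|v\|^2/2$ from the standard Gaussian. Therefore
$$\mathbb E\|M_t\|^2\le\mathbb E\operatorname{tr}M_t=\mathbb E\|v_t\|^2\le2I(V_t;X_t,\Pi)=2I(V_t;\Pi\mid X_t)\le2b\ln2.$$
By Cauchy–Schwarz,
$$\mathbb E\|J(X_t)v_t\|^2=\mathbb E\langle J(X_t)^{\mathsf T}J(X_t),M_t\rangle\le\sqrt{2b\ln2\;\mathbb E\|J^{\mathsf T}J\|^2}.\tag{5}$$

Fix $\tau$, and let $\mu_t$ be the law of $F(X_t)$ given $\Pi=\tau$. This curve joins the two laws in the statement. For smooth compactly supported $\psi$,
$$\frac d{dt}\int\psi\,d\mu_t=\mathbb E\big[\langle\nabla\psi(F(X_t)),J(X_t)v_t\rangle\mid\Pi=\tau\big].$$
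So $\mu_t$ solves the continuity equation with velocity field $u_t(y)=\mathbb E[J(X_t)v_t\mid F(X_t)=y,\Pi=\tau]$. Any weakly continuous solution satisfies $W_2(\mu_0,\mu_{\pi/2})\le\int_0^{\pi/2}\|u_t\|_{L^2(\mu_t)}\,dt$ [22, Theorem 8.3.1]. Square this bound, apply Cauchy–Schwarz and Jensen, and average over $\tau$. The result follows from (5), since $(\pi^2/4)\sqrt{2\ln2}<3$. ∎

The next lemma, proved in Appendix A.1, is where the scale $nd$ enters.

**Lemma 4 (Jacobian).** The Jacobian $J_k$ of the map $X^n\mapsto A_k$ satisfies
$$\mathbb E\|J_k^{\mathsf T}J_k\|^2\le k^2D_k+C_k\frac{D_k^2}{nd}.$$
Moreover, $W_2^2(\operatorname{Law}(A_k),\mathcal N(0,I))\le C_kD_k^2/(nd)$.

Small relative changes in $A_k$ and $B_k$ could, in principle, change $U_k$ greatly, because the two vectors are nearly orthogonal. The product structure (4) rules this out.

**Lemma 5 (Decoupling).** Fix $0\le K<m$, and let $\Pi$ be a $b$-bit transcript. On an enlarged probability space, there is a vector $(U'_{K+1},\dots,U'_m)$, independent of $\Pi$, such that
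$$\mathbb E(U_k-U_k')^2\le C_m\Delta\quad\text{for }K<k\le m,\qquad\text{where }\Delta=\sqrt{\frac b{d^{K+1}}+\frac b{nd}}.$$

*Proof.* Apply Lemma 3 to $F=(A_k/\sqrt{D_k})_{K<k\le m}$. Here $J^{\mathsf T}J=\sum_kJ_k^{\mathsf T}J_k/D_k$, so Lemma 4 bounds the expected squared transport distance by $C_m\Delta$.

Let $A=(A_k)_{K<k\le m}$. For each value of $\Pi$, use an optimal coupling and fresh randomness to draw $A'$ from $A$. Construct $B'$ from $B$ in the same way. Given $\Pi$, the pairs $(A,A')$ and $(B,B')$ are independent, and $A'$ and $B'$ have the unconditional laws of $A$ and $B$. Hence $(A',B')$ is independent of $\Pi$. Set $U_k'=\langle A_k',B_k'\rangle/\sqrt{D_k}$.

Fix $k$. Both $\mathbb E\|A_k-A_k'\|^2$ and $\mathbb E\|B_k-B_k'\|^2$ are at most $e_k:=C_m\Delta D_k$. Define
$$E_A=\mathbb E[(A_k-A_k')A_k'^{\mathsf T}\mid\Pi],$$
and define $E_B$ likewise. The coordinates of $A_k'$ are orthonormal given $\Pi$, so Bessel's inequality gives $\mathbb E\|E_A\|^2\le e_k$. Since $\mathbb E\|A_k\|^2=\mathbb E\|A_k'\|^2$, we also have
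$$\mathbb E\operatorname{tr}E_A=-\tfrac12\mathbb E\|A_k-A_k'\|^2\ge-e_k/2.$$
The same bounds hold for $E_B$. By conditional independence and Cauchy–Schwarz,
$$D_k\,\mathbb E[U_kU_k']=\mathbb E\langle I+E_A,I+E_B\rangle\ge D_k-2e_k.$$
Finally, $\mathbb EU_k^2=\mathbb EU_k'^2=1$, so $\mathbb E(U_k-U_k')^2\le4e_k/D_k$. ∎

### 5.2 The Critical Degree

Lemma 5 suffices for Corollary 1. To obtain the shape of each step, we must also treat a degree whose dimension $D_k$ is comparable to $b$. By Lemma 4, its moment vectors are close to Gaussian, so the following lemma will apply. It is proved in Appendix A.2.

**Lemma 6.** Let $X,Y$ be independent $\mathcal N(0,I_D)$ vectors with $D\to\infty$. Let $\Pi$ be a $b$-bit transcript for $(X,Y)$ with $b/D\to\beta<\infty$, and let $\Psi$ be a function of $\Pi$ with values in a fixed Euclidean space. Every limit law of $(\Psi,\langle X,Y\rangle/\sqrt D)$ is the law of a pair $(\bar\Psi,M+2^{-\beta}N)$, where $N$ is standard normal and independent of $(\bar\Psi,M)$.

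We now combine all the degrees.

**Lemma 7.** Suppose that $b=o(nd)$, and let $(a_k)$ be square-summable. Then $(\bar\phi,\sum_ka_k\bar U_k)$ has the law of a pair $(\bar\phi,M+\omega N)$, where $\omega^2=\sum_ka_k^24^{-\beta_k}$ and $N$ is standard normal and independent of $(\bar\phi,M)$.

*Proof.* We first observe that the parties can *announce* $U_k$, up to an error $o_P(1)$, using $q(D_k+1)$ bits, where $q\to\infty$ arbitrarily slowly. Alice clips and rounds each coordinate of $A_k$ to $q$ bits. The coordinates have bounded fourth moments, so the total mean squared error is $o(D_k)$. Since $B_k$ is independent of $A_k$ and has identity covariance, Bob obtains $U_k$ up to $o(1)$ in $L^2$. He replies with a $q$-bit rounding of his estimate.

If all $\beta_k$ are infinite, there is nothing to prove. Otherwise, let $K$ be the last index with $\beta_K>0$, or let $K=0$ if there is none. Then $b=o(\min\{d^{K+1},nd\})$. If $K\ge1$, we also have $D_K=O(b)$, and $\beta_k=\infty$ for $k<K$.

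Extend the protocol by announcing $U_1,\dots,U_K$. If $q$ grows slowly enough, the total length is still $o(\min\{d^{K+1},nd\})$. Lemma 5, applied for each fixed $m$, shows that
$$(\bar U_k)_{k>K}\ \text{ is independent of }\ (\bar\phi,\bar U_1,\dots,\bar U_K).\tag{6}$$
This proves the lemma if $K=0$ or $\beta_K=\infty$.

Suppose that $0<\beta_K<\infty$. Return to the original protocol and announce only $U_1,\dots,U_{K-1}$, at a cost of $o(D_K)$ bits. Since $D_K=o(nd)$, Lemma 4 lets us couple $X^n$ with a standard Gaussian vector $G$ so that $\mathbb E\|A_K-G\|^2=o(D_K)$. Independently, couple $Y^n$ with $G'$ in the same way. The identity
$$\langle A_K,B_K\rangle-\langle G,G'\rangle=\langle A_K-G,B_K\rangle+\langle G,B_K-G'\rangle$$
shows that $U_K-\langle G,G'\rangle/\sqrt{D_K}\to0$ in $L^2$.

Averaging (4) given $(G,G')$ shows that the extended transcript is also a transcript for $(G,G')$. Apply Lemma 6 with $\Psi$ consisting of $\phi$ and the announced values. It represents $\bar U_K$ as $M_K+2^{-\beta_K}N_K$, where $N_K$ is standard normal and independent of $(\bar\phi,\bar U_1,\dots,\bar U_{K-1},M_K)$. By (6), we can realize $(\bar U_k)_{k>K}$ independently of all these variables. Now take
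$$M=\sum_{k<K}a_k\bar U_k+a_KM_K,\qquad\omega N=a_K2^{-\beta_K}N_K+\sum_{k>K}a_k\bar U_k.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 7 with $a_k=\theta_k$, so that $\omega^2=s_\infty^2-s^2$. The sum $M+\omega N$ is $\mathcal N(0,s_\infty^2)$. Dividing characteristic functions shows that $M\sim\mathcal N(0,s^2)$. Averaging over $N$ in Lemma 2, we find that the limiting Bayes risk is
$$\mathbb E\big[\bar\phi+(1-\bar\phi)e^{M-s^2/2}\big]\ge\mathbb E\min\{1,e^{M-s^2/2}\}=2Q(s/2).$$
For an unrestricted test, Lemma 2 alone gives the lower bound $\mathbb E\min\{1,\bar L\}=2Q(s_\infty/2)$. ∎

### 5.3 Centering

*Proof of Theorem 3.* Let Alice draw an independent $\xi\sim\mathcal N(0,I_d/n)$ and form $\tilde X_i=X_i-\bar X+\xi$. Bob forms $\tilde Y^n$ in the same way. Each new database has independent standard Gaussian rows. The cross-covariance of $X_i$ and $\tilde X_j$ is $(\delta_{ij}-1/n)I_d$, so
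$$\mathbb EA_k\tilde A_k^{\mathsf T}=\big[(1-1/n)^k+(n-1)(-1/n)^k\big]I.$$
For $k\ge2$, the bracket tends to $1$. Hence $\tilde U_k-U_k\to0$ in $L^2(\mathbb P_0)$, and in probability under $\mathbb P_1$ by (3). The conclusions of Lemma 1 therefore hold for the new databases in degrees $k\ge2$. Running the protocols of Section 4 on them, with degree one omitted, proves achievability.

For the converse, note that a protocol for the centered data is also a protocol for $(\tilde X^n,\tilde Y^n)$. Under $\mathbb P_0$, the statistic $U_1$ depends only on the sample means, so it is independent of $(\tilde X^n,\tilde Y^n,\phi)$. Apply Lemma 7 to the new databases, with $a_1=0$ and $a_k=\theta_k$ for $k\ge2$. Then add the independent term $\theta_1\bar U_1$ to the noise. This represents $\sum_k\theta_k\bar U_k$ as $M+\omega N$ with $\omega^2=\theta_1^2+\sum_{k\ge2}\theta_k^24^{-\beta_k}$. Without a communication limit, the same representation holds with $\omega^2=\theta_1^2$. In both cases, conclude as in the proof of Theorem 2.

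If $b=o(d\min\{d,n\})$, then $b=o(nd)$ and $\beta_k=0$ for all $k\ge2$, so the risk tends to $1$. If $b=\omega(d\min\{d,n\})$, then along subsequences either $b=\omega(d^2)$ or $b=\omega(nd)$. In either case, the risk is at most $2Q(\theta_2/2)+o(1)$. ∎

## A Omitted Proofs from Section 5

### A.1 The Jacobian bound

*Proof of Lemma 4.* Let $\Gamma(x)=\nabla H_k(x)\nabla H_k(x)^{\mathsf T}$. Then $J_kJ_k^{\mathsf T}=n^{-1}\sum_i\Gamma(X_i)$, and Gaussian integration by parts gives $\mathbb E\Gamma=kI$.

Recall that $\partial_ph_\alpha=\sqrt{\alpha_p}\,h_{\alpha-e_p}$. For a unit vector $u\in\mathbb R^d$, Cauchy–Schwarz gives
$$\|\partial_uH_k\|^2\le k\sum_{|\alpha|=k}\ \sum_{p:\alpha_p\ge1}u_p^2h_{\alpha-e_p}^2=k\|H_{k-1}\|^2.$$
Thus $\Gamma$ has rank at most $d$ and operator norm at most $k\|H_{k-1}\|^2$. Since $D_{k-1}\le kD_k/d$, independence of the rows yields
$$\mathbb E\|J_kJ_k^{\mathsf T}-kI\|^2\le\frac{\mathbb E\|\Gamma\|^2}n\le\frac{dk^29^{k-1}D_{k-1}^2}n\le C_k\frac{D_k^2}{nd}.\tag{A.1}$$
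This proves the first claim, because $\|J_k^{\mathsf T}J_k\|=\|J_kJ_k^{\mathsf T}\|$.

Integration by parts also gives $\mathbb E\langle A_k,\psi(A_k)\rangle=\mathbb E\langle J_kJ_k^{\mathsf T}/k,\nabla\psi(A_k)\rangle$ for smooth test vector fields $\psi$. In other words, $T=\mathbb E[J_kJ_k^{\mathsf T}/k\mid A_k]$ is a Stein kernel for $A_k$. By [16, Proposition 3.1], a centered law with Stein kernel $T$ has squared $W_2$ distance at most $\mathbb E\|T-I\|^2$ from $\mathcal N(0,I)$. The second claim follows from (A.1) and Jensen's inequality. ∎

### A.2 Gaussian inner products

*Proof of Lemma 6.* Write $U=\langle X,Y\rangle/\sqrt D$ and $\varepsilon=D^{-1/10}$, and take $D$ large. We reveal additional information so that $U$ becomes conditionally close to normal, and then bound its conditional variance from below.

**Step 1: Removing clusters on Bob's side.** Let $S=\mathbb E[YY^{\mathsf T}\mid\Pi]$, $m=\mathbb E[Y\mid\Pi]$ and $\mathcal B=\{y:\|y\|^2\le2D\}$. Call $y\in\mathcal B$ *heavy* if
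$$\mathbb P\big\{Y\in\mathcal B,\ |y^{\mathsf T}(I+S)^{-1}Y|>\varepsilon D\ \big|\ \Pi\big\}>D^{-2}.$$
We claim that, after extending the transcript by $o(D)$ bits, $Y$ is heavy with probability less than $\varepsilon$.

Suppose that this probability is at least $\varepsilon$. For each transcript value, draw $D^3$ independent samples $y_l$ from the conditional law of $Y$. List the vectors $\pm(I+S)^{-1}y_l$ for which $y_l\in\mathcal B$. For each heavy $y$, with probability at least $1-e^{-D}$, some listed $v$ has $\langle y,v\rangle>\varepsilon D$. We can therefore fix the lists so that such a $v$ exists for $Y$ with probability $p\ge\varepsilon/2$. Bob names the first such $v$, or sets $v=0$ if there is none. This costs $O(\log D)$ bits.

We have $\mathbb E\|v\|^2\le2Dp$. Since $mm^{\mathsf T}\preceq S$, we also have $\|(I+S)^{-1}m\|\le1$, and hence $|\langle m,v\rangle|\le\sqrt{2D}$. The new conditional mean $m^+$ thus satisfies
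$$\mathbb E\langle m^+-m,v\rangle=\mathbb E\langle Y-m,v\rangle\ge p\varepsilon D/2.$$
By Cauchy–Schwarz,
$$\mathbb E\|m^+\|^2-\mathbb E\|m\|^2=\mathbb E\|m^+-m\|^2\ge\varepsilon^3D/16.$$
Repeat this step, recomputing $S$ and the heavy set each time. Since $\mathbb E\|m\|^2\le D$ always, the process stops within $16\varepsilon^{-3}$ steps. The total cost is $O(D^{3/10}\log D)$, which proves the claim. From now on, $\Pi$ and $b$ refer to the extended transcript.

Let $\mathcal E$ be the event that $Y$ lies in $\mathcal B$ and is not heavy, so that $\mathbb P(\mathcal E)\to1$. Define
$$V=(I+S)^{1/2}X,\qquad\eta=D^{-1/2}(I+S)^{-1/2}Y\,\mathbf 1_{\mathcal E}.$$
These vectors are independent given $\Pi$, and $\langle V,\eta\rangle=U\mathbf 1_{\mathcal E}$. Moreover,
$$\mathbb E\|V\|^2=D+\mathbb E\langle X,Y\rangle^2=2D,\qquad\|\eta\|^2\le2,\qquad\mathbb E[\eta\eta^{\mathsf T}\mid\Pi]\preceq I/D.\tag{A.2}$$
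Let $\eta'$ be an independent copy of $\eta$ given $\Pi$. Splitting according to whether $|\langle\eta,\eta'\rangle|\le\varepsilon$ gives
$$\mathbb E\big[|\langle\eta,\eta'\rangle|^3\mid\Pi,\eta\big]\le2\varepsilon/D+8/D^2\le3\varepsilon/D.$$
By Schur's test, the integral operator with kernel $\langle\eta,\eta'\rangle^3$ has norm at most $3\varepsilon/D$. Equivalently, every three-index tensor $T$ satisfies
$$\mathbb E\big[\langle T,\eta^{\otimes3}\rangle^2\mid\Pi\big]\le\frac{3\varepsilon}D\|T\|^2.\tag{A.3}$$

**Step 2: Conditional normality.** Let $\Xi$ be an independent standard Gaussian vector, and put
$$Z=tV+\sqrt t\,\Xi,\qquad a(z)=\mathbb E[V\mid\Pi,Z=z].$$
The law of $V$ given $(\Pi,Z=z)$ is its law given $\Pi$, tilted by $e^{\langle z,v\rangle-t\|v\|^2/2}$. Hence $\nabla a(z)$ is the conditional covariance. The standard stochastic localization identity [18, 19] states that
$$\frac d{dt}\mathbb E\|a(Z)\|^2=\mathbb E\|\nabla a(Z)\|^2.$$
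Set $\delta=(\ln D)^{-1/2}$. Since $\mathbb E\|a(Z)\|^2\le2D$, we can fix $t\in[\delta,2\delta]$ with $t\,\mathbb E\|\nabla a(Z)\|^2\le4D$.

Given $(\Pi,V)$, expand $F(\xi)=a(tV+\sqrt t\,\xi)$ in Hermite polynomials. Write $F=F_{\le}+F_{>}$, splitting at degree $\ell=\lceil\varepsilon^{-1/2}\rceil$. Since $\mathbb E\|\nabla F(\Xi)\|^2\le4D$, we have
$$\mathbb E\|F_>(\Xi)\|^2\le4D/\ell,\qquad\mathbb E\|\nabla^2F_\le(\Xi)\|^2\le4D\ell.$$
The vector $\eta$ is independent of $(V,\Xi)$ given $\Pi$. By (A.2) and (A.3), both $\langle F_>(\Xi),\eta\rangle$ and $\langle\nabla^2F_\le(\Xi),\eta^{\otimes3}\rangle$ therefore have $L^2$ norm $O(\varepsilon^{1/4})$.

Now replace $\Xi$ by $\Xi+u\eta/\sqrt t$, where $|u|\le1$. The likelihood ratio of this Gaussian shift has $L^2$ norm at most $e^{1/t}$. After the shift, both quantities thus have $L^1$ norm $O(e^{1/t}\varepsilon^{1/4})$.

Let $\mathcal F=\sigma(\Pi,Z,Y)$ and $\Lambda(u)=\ln\mathbb E[e^{u\langle V,\eta\rangle}\mid\mathcal F]$. The tilting formula gives
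$$\Lambda'(u)=\langle a(Z+u\eta),\eta\rangle=\langle F(\Xi+u\eta/\sqrt t),\eta\rangle.$$
Apply Taylor's formula with integral remainder to $F_\le$. It yields a random affine function $\lambda$ such that
$$\mathbb E\int_{-1}^1|\Lambda'(u)-\lambda(u)|\,du=O\big((1+1/t)e^{1/t}\varepsilon^{1/4}\big)\to0.$$
So $\Lambda$ is uniformly within $o_P(1)$ of a quadratic on $[-1,1]$.

We use the following elementary fact. Suppose that variables $\zeta_j$ have bounded second moments, and that their log moment generating functions are uniformly within $o(1)$ of $\alpha_ju+\gamma_ju^2/2$ on $[-1,1]$. Then the bounded-Lipschitz distance from the law of $\zeta_j$ to the normal law with the same mean and variance tends to zero.

To prove this fact, note that convexity gives $\gamma_j\ge-o(1)$. Put $\omega_j^2=\max\{1,\gamma_j\}$. Along subsequences, the moment generating functions of $(\zeta_j-\alpha_j)/\omega_j$ converge on $[-1,1]$ to that of a possibly degenerate normal law. The laws and moments then converge as well. In particular, $\operatorname{Var}\zeta_j=\gamma_j+o(\omega_j^2)$, so $\omega_j$ is bounded and the fact follows.

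Since $\mathbb EU^2=1$, the conditional second moments are bounded in probability. Also, $\mathcal E\in\mathcal F$. We conclude that the law of $U$ given $\mathcal F$ is within $o_P(1)$ of $\mathcal N(\mu,v)$ in bounded-Lipschitz distance, where
$$\mu=\mathbb E[U\mid\mathcal F],\qquad v=Y^{\mathsf T}\Sigma Y/D,\qquad\Sigma=\operatorname{Cov}(X\mid\Pi,Z).$$

**Step 3: The conditional variance.** In the notation of (4), let $p_\tau=\mathbb Ef_\tau(X)$ and $q_\tau=\mathbb Eg_\tau(Y)$. Then $\mathbb P\{\Pi=\tau\}=p_\tau q_\tau$, so $p_\Pi q_\Pi\ge2^{-b}/D$ with probability at least $1-1/D$. Given $\Pi$, the densities of $X$ and $Y$ are at most $1/p_\Pi$ and $1/q_\Pi$ times the standard Gaussian density, respectively.

Let $\nu=\operatorname{Law}(X\mid\Pi,Z)$. The Gaussian maximum entropy bound and the density bound give
$$-\tfrac12\ln\det\Sigma+\tfrac12\big(\mathbb E_\nu\|X\|^2-D\big)\le\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)\le\mathrm{KL}\big(\nu\,\|\operatorname{Law}(X\mid\Pi)\big)+\ln\frac1{p_\Pi}.$$
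The last divergence has mean $I(X;Z\mid\Pi)\le t\,\mathbb E\|V\|^2/2=o(D)$. Also, $\mathbb E\big|\mathbb E_\nu\|X\|^2-D\big|\le\sqrt{2D}$. Hence $(\det\Sigma)^{-1/2}\le e^{o_P(D)}/p_\Pi$.

Fix $0<w<4^{-\beta}$. The ellipsoid $\{y:y^{\mathsf T}\Sigma y\le wD\}$ has volume at most $(2\pi ew)^{D/2}(\det\Sigma)^{-1/2}$. On the set $\{\|y\|^2\ge D-D^{2/3}\}$, the standard Gaussian density is at most $(2\pi e)^{-D/2}e^{o(D)}$. Since $Y$ and $Z$ are independent given $\Pi$,
$$\mathbb P\big\{v\le w,\ \|Y\|^2\ge D-D^{2/3}\mid\Pi,Z\big\}\le\frac{w^{D/2}e^{o_P(D)}}{p_\Pi q_\Pi}\le\big(2^\beta\sqrt w\big)^De^{o_P(D)}.$$
The right side tends to zero in probability, and $\|Y\|^2\ge D-D^{2/3}$ with probability tending to one. Thus $\mathbb P\{v\le w\}\to0$.

Along a subsequence, the $\mathcal F$-measurable triple $(\Psi,\mu,v)$ converges in law to some $(\bar\Psi,\bar\mu,\bar v)$ with $\bar v\ge4^{-\beta}$. By Step 2, the limit law of $(\Psi,U)$ is that of
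$$\Big(\bar\Psi,\ \bar\mu+\sqrt{\bar v-4^{-\beta}}\,N'+2^{-\beta}N\Big),$$
where $N$ and $N'$ are standard normals, independent of each other and of the triple. Taking $M=\bar\mu+\sqrt{\bar v-4^{-\beta}}\,N'$ completes the proof. ∎
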